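# PAC-Bayesian Per-Round Regret Bounds at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a PAC-Bayesian bound on per-round regret in stochastic contextual bandits with $K$ actions, an arbitrary policy space, and an arbitrary prior. Against comparators within KL-divergence $C$ of the prior, the regret at round $t$ is $O(\sqrt{K(1+C+\ln(1/\delta))/t})$ for all $t$ at once, with probability $1-\delta$. This improves the $t^{-1/3}$ rate of Seldin et al. (2011a) and removes the logarithms of $t$ from the bounds known for finite classes. We also confirm the conjecture of Seldin et al. that their smoothed Gibbs strategy, suitably tuned, has regret $\tilde O(\sqrt{Kt})$ in multiarmed bandits.

## 1. Introduction

A learner with limited feedback must decide both how much to explore and how complex a policy to trust. Consider a clinic that chooses one of $K$ treatments from a patient's record. There may be infinitely many candidate rules, and one would like to compete with simple rules early and with complicated ones later. Small total regret is not enough here, because it permits late rounds in which the rule in use is poor. We therefore study the regret of the policy played at each round, and ask for a bound that holds at all rounds and reflects the complexity of the comparator.

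PAC-Bayesian analysis (Shawe-Taylor & Williamson, 1997; McAllester, 1998) measures complexity by the KL-divergence from a prior. Seldin et al. (2011a) combined it with Bernstein's inequality for martingales. Their Theorem 3 bounds the per-round regret of a smoothed Gibbs strategy in multiarmed bandits by $\tilde O((K/t)^{1/3})$. They proposed two goals: to reach total regret $\tilde O(\sqrt{Kt})$, and to obtain that rate for contextual bandits with the KL-divergence in place of the logarithm of the number of policies.

Seldin et al. (2012) restated the first goal as a conjecture and supported it by experiments. Seldin et al. (2011b) treated side information, again at a per-round rate slower than $t^{-1/2}$; see Flynn et al. (2022) for a survey. Recently, Futami & Fujisawa (2026) bounded the expected total regret of the smoothed Gibbs strategy by $O(\sqrt{Kt\ln K/\Delta_{\min}})$. Their bound and their tuning depend on the smallest gap $\Delta_{\min}$.

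Other techniques give better rates for finite classes $\mathcal H$. EXP4.P has total regret $O(\sqrt{Kt\ln(|\mathcal H|/\delta)})$ at a fixed horizon (Beygelzimer et al., 2011). The work closest to ours is that of Dudík et al. (2011) and Agarwal et al. (2014), whose analyses give per-round regret $O(\sqrt{K\ln(t|\mathcal H|/\delta)/t})$. For multiarmed bandits, Liu et al. (2024) obtain $O(\sqrt{K\ln(K\ln t/\delta)/t})$ by elimination. Their guarantee covers the arm actually drawn, whereas ours, like that of Seldin et al., concerns the distribution played.

Our main result, Theorem 3, achieves both goals with no $\ln t$ or $\ln\ln t$ factor. To our knowledge, it is the first per-round bound of order $t^{-1/2}$ for general priors. For finite classes it gives $O(\sqrt{K\ln(|\mathcal H|/\delta)/t})$.

There are two obstacles. The first is the variance of importance-weighted rewards. We control it by adding to the Gibbs objective a logarithmic barrier, as in the potential of Agarwal et al. (2014). Their variance estimates rely on counting policies, and we replace them by a PAC-Bayesian inequality for pairs of posteriors.

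The second obstacle is the union bound over time, which costs $\ln\ln t$ even with geometrically growing epochs. We show that an unlucky epoch does harm only when enough prior mass lies slightly below the currently attainable reward. These masses are summable over epochs, so one application of Markov's inequality covers the whole game.

Section 2 states the results and Section 3 discusses them. The proofs are in the appendix.

## 2. Main Results

We first give a concentration inequality for inverse action probabilities. From it we derive a generalization bound and then a regret bound for contextual bandits. Finally, we return to the original multiarmed bandit strategy.

### 2.1. PAC-Bayesian Inequality for Inverse Probabilities

Let $\mathcal A$ be a set of $K\ge2$ actions. Let $\mathcal H$ be a measurable space of policies $h$ mapping contexts $x$ to actions, with $h(x)$ jointly measurable. Fix a prior $\mu$ on $\mathcal H$. For a distribution $\rho$ and a function $f$ on $\mathcal H$, write
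$$KL(\rho)=KL(\rho\|\mu),\qquad f(\rho)=\mathbb E_{\rho(h)}[f(h)],\qquad \rho(a|x)=\rho\{h:h(x)=a\}.$$
Our bounds are trivial when a divergence is infinite, so we only consider distributions with finite $KL$.

Let $X,X_1,\dots,X_n$ be i.i.d. contexts and let $N\ge0$ be an integer. For a distribution $\nu$ on $\mathcal H$ define
$$U_\nu(h)=\mathbb E_X\frac1{1+N\nu(h(X)|X)},\qquad \hat U_\nu(h)=\frac1n\sum_{i=1}^n\frac1{1+N\nu(h(X_i)|X_i)}.$$

**Theorem 1.** *There is a random variable $\zeta$ with $\mathbb Ee^\zeta\le1$ such that, for all $\rho$ and $\nu$ simultaneously,*
$$U_\nu(\rho)\le4\hat U_\nu(\rho)+\frac2n\big(KL(\rho)+N\,KL(\nu)+\zeta\big).$$

Both distributions may depend on the sample. This is a PAC-Bayesian counterpart of the variance estimate of Dudík et al. (2011) for finite classes.

### 2.2. Application to the Contextual Bandit Problem

The pairs $(X_t,r_t)$, with $r_t\in[0,1]^K$, are i.i.d. from an unknown distribution. At round $t$ the learner chooses a randomized policy $\pi_t$ based on the past. It then sees $X_t$, draws $A_t\sim\pi_t(\cdot|X_t)$, and observes $r_t(A_t)$. Let $R(h)$ and $R(\pi_t)$ denote the expected rewards of $h$ and $\pi_t$ on a fresh pair. The importance-weighted reward
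$$R_t^h=\frac{r_t(A_t)\,\mathbf 1\{A_t=h(X_t)\}}{\pi_t(A_t|X_t)}$$
has conditional mean $R(h)$.

Our strategy has one integer parameter $B\ge1$. It divides time into consecutive epochs $I_0,I_1,\dots$ of lengths $n_0,n_1,\dots$, where
$$n_m=400KB\,4^m,\qquad \gamma_m=2^mB,\qquad \varepsilon_m=\frac{2^{-m}}K,\qquad N_m=K(2^m-1).$$
Starting from $\rho_0=\mu$, in each round $t\in I_m$ it plays
$$\pi_t(a|x)=(1-K\varepsilon_m)\rho_m(a|x)+\varepsilon_m=\varepsilon_m\big(1+N_m\rho_m(a|x)\big).\tag{1}$$
After the epoch it sets $\hat R_m(h)=\frac1{n_m}\sum_{t\in I_m}R_t^h$ and takes $\rho_{m+1}$ to be the maximizer over $\nu$ of
$$\hat R_m(\nu)-\frac{KL(\nu)}{\gamma_{m+1}}+\frac4{N_{m+1}n_m}\sum_{t\in I_m}\sum_{a}\ln\big(1+N_{m+1}\nu(a|X_t)\big).\tag{2}$$

Write $U_m$ for $U_{\rho_m}$ with $N=N_m$. Write $\hat U_{m+1}$ for the empirical version of $U_{m+1}$ on the contexts of $I_m$.

**Lemma 1.** *The maximizer of (2) exists and is unique. It satisfies*
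$$\frac{d\rho_{m+1}}{d\mu}(h)\propto e^{\gamma_{m+1}(\hat R_m(h)+4\hat U_{m+1}(h))},\qquad \gamma_{m+1}\hat U_{m+1}(\rho_{m+1})\le B.$$

Thus $\rho_{m+1}$ is a Gibbs posterior with a bonus for policies whose actions it rarely plays, similar to the bonus of EXP4.P.

We measure gaps from the best penalized reward:
$$F_m=\sup_\rho\Big\{R(\rho)-\frac{2KL(\rho)}{3\gamma_m}\Big\},\qquad \Delta_m(h)=F_m-R(h).$$

**Theorem 2.** *There are random variables $Y_m\ge0$ with $\mathbb Ee^{Y_m}\le4$ such that, for all $m\ge0$ and all $\rho$,*
$$U_m(\rho)\le\frac54\Delta_m(\rho)+\frac{\frac32KL(\rho)+5B+Y_m}{\gamma_m},\tag{3}$$
$$|\hat R_m(\rho)-R(\rho)|\le\frac1{16}\Delta_m(\rho)+\frac{\frac14KL(\rho)+\frac12B+\frac15Y_{m+1}}{\gamma_{m+1}}.\tag{4}$$

For nearly optimal $\rho$, the error in (4) is of order $t^{-1/2}$. At the same level of exploration, Theorem 2 of Seldin et al. (2011a) gives order $t^{-1/4}$. This improvement leads to our main result.

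**Theorem 3.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, the strategy (1)–(2) satisfies, for all $t\ge1$ and all $\rho$ simultaneously,*
$$R(\rho)-R(\pi_t)\le24\sqrt{\frac K{Bt}}\left(\frac43KL(\rho\|\mu)+\ln\frac1\delta+14B\right).$$

The strategy needs neither $\delta$ nor a horizon. If $\delta$ and a complexity level $C\ge0$ are given, the choice $B=\lceil(C+\ln\frac1\delta)/10\rceil$ yields
$$R(\rho)-R(\pi_t)\le210\sqrt{\frac{K\left(C+\ln\frac1\delta+10\right)}t}\qquad\text{whenever }KL(\rho)\le C.\tag{5}$$
For a finite class with the uniform prior, $C=\ln|\mathcal H|$ covers every comparator. Summing over rounds gives a total regret of order $\sqrt t$ at all horizons at once, again without logarithms of $t$.

### 2.3. Application to the Multiarmed Bandit Problem

Take a single context and $\mathcal H=\mathcal A$, and let $\Delta(a)=\max_{a'}R(a')-R(a)$. Then (5) gives $\Delta(\pi_t)=O(\sqrt{K\ln(K/\delta)/t})$ from the first round onward.

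At the price of logarithmic factors, the strategy of Seldin et al. (2011a) itself reaches this rate once its parameters are changed. Let $\bar R_t(a)=\frac1t\sum_{\tau\le t}R_\tau^a$.

**Theorem 4.** *Fix $\delta\in(0,1)$ and let*
$$L_t=\ln\frac{2K(t+1)^3}\delta,\qquad \gamma_t=\frac1{12}\sqrt{\frac t{KL_t}},\qquad \varepsilon_t=\sqrt{\frac{L_t}{Kt}}.$$
*Let $t_0$ be the first $t$ with $t\ge4KL_t$. Play uniformly in rounds $1,\dots,t_0$, and for $t\ge t_0$ play*
$$\pi_{t+1}(a)=(1-K\varepsilon_{t+1})\rho_t^{\exp}(a)+\varepsilon_{t+1},\qquad \rho_t^{\exp}(a)\propto e^{\gamma_t\bar R_t(a)}.$$
*With probability at least $1-\delta$, for all $t\ge1$,*
$$\Delta(\pi_{t+1})\le(12\ln K+100)\sqrt{KL_t/t}.$$

This gives the conjectured total regret $\tilde O(\sqrt{Kt})$, with no assumption on the gaps. The tuning differs by logarithmic factors from the one tested by Seldin et al. (2012).

The last theorem shows that the bonus cannot simply be dropped for general priors, and that the confidence term in Theorem 3 is tight.

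**Theorem 5.** *(a) Let $K=2$, $T\ge2$, and $\mu(1)=1/T$. Play $\pi_{t+1}=(1-2\varepsilon_{t+1})\rho_t+\varepsilon_{t+1}$, where $\rho_0=\mu$ and $\rho_t(a)\propto\mu(a)e^{\gamma_t\bar R_t(a)}$, with any deterministic $\gamma_t\ge0$ and $\varepsilon_t\in(0,\frac12]$. Suppose that in every Bernoulli bandit, with probability at least $1-1/(200T^2)$, we have $\Delta(\pi_t)\le b/\sqrt t$ for all $t\le T$. Then $b\ge T^{1/6}/5$.*

*(b) Consider any strategy that in every $K$-armed Bernoulli bandit, with probability at least $\frac12$, satisfies $\Delta(\pi_s)\le b/\sqrt s$ for all $s$. If $2b/\sqrt t\le\theta\le\frac14$, then in some such bandit*
$$\mathbb P\big(\Delta(\pi_t)\ge\theta/2\big)\ge\tfrac14\exp\big(-36b\theta\sqrt t/(K-1)\big).$$

In the setting of (a), Theorem 3 with $B=1$ gives $b=O(\ln T)$.

For the uniform prior and $B\ge\ln K$, our strategy meets the hypothesis of (b) with $b$ of order $\sqrt{KB}$. By (b), every such strategy has regret of order at least $\sqrt{K/(Bt)}\ln\frac1\delta$ with probability $\delta$, once $\ln\frac1\delta$ exceeds a constant multiple of $B$ and $t$ is large. Taking $\theta=3b/\sqrt t$ in (b) also shows that the term $K\ln\frac1\delta$ in (5) is necessary.

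## 3. Discussion

A prior over policies is compatible with a guarantee of order $t^{-1/2}$ at every round. Requiring the guarantee at all rounds simultaneously does not change its order.

For fixed $B$, Theorem 3 is linear in $KL(\rho)$, and it has the square-root form (5) at the chosen complexity level. Some such restriction is unavoidable. Marinov & Zimmert (2021) proved that no strategy has the square-root dependence at all complexity levels at once. For finite classes, the complexity term in (5) is within a factor of order $\sqrt{\ln K}$ of the lower bound of Agarwal et al. (2012).

We have not optimized the constants. Problem (2) reduces to a finite-dimensional concave program and is solved only $O(\ln t)$ times, but its dimension can be exponential, and we make no claim of efficiency. It remains open for which priors it can be solved quickly, and which logarithms in Theorem 4 are necessary.

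## A. Proofs

### A.1. Proof of Theorem 1

We use the standard change of measure inequality (Donsker & Varadhan, 1975).

**Lemma 2.** *For any measurable $\phi$ that is bounded above, possibly taking the value $-\infty$, and any distributions $\rho$ and $\mu$ with finite divergence,*
$$\mathbb E_\rho[\phi]\le KL(\rho\|\mu)+\ln\mathbb E_\mu[e^\phi].$$

We replace $\nu$ by a sample of $N$ policies, as do Dudík et al. (2011). Applying a PAC-Bayesian bound to such a sample is an idea of Langford et al. (2001).

*Proof of Theorem 1.* For $\mathbf h=(h_0,\dots,h_N)$ define
$$\psi(\mathbf h,x)=\frac1{1+\#\{j\ge1:h_j(x)=h_0(x)\}},\qquad \phi(\mathbf h)=\frac n2\mathbb E_X\psi(\mathbf h,X)-\sum_{i=1}^n\psi(\mathbf h,X_i).$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives $\mathbb Ee^{\phi(\mathbf h)}\le1$. Hence $\zeta=\ln\mathbb E_{\mu^{\otimes(N+1)}}[e^\phi]$ satisfies $\mathbb Ee^\zeta\le1$. By Lemma 2,
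$$\mathbb E_{\rho\otimes\nu^{\otimes N}}[\phi]\le KL(\rho)+N\,KL(\nu)+\zeta.\tag{6}$$

Given $h_0$ and $x$, the count in $\psi$ is a binomial variable $J$ with parameters $N$ and $p=\nu(h_0(x)|x)$. For $p>0$,
$$\frac1{1+Np}\le\mathbb E\frac1{1+J}=\frac{1-(1-p)^{N+1}}{(N+1)p}\le\min\Big\{1,\frac1{(N+1)p}\Big\}\le\frac2{1+Np},$$
where the first step is Jensen's inequality. The two outer bounds also hold for $p=0$. The left side of (6) is therefore at least $\frac n2U_\nu(\rho)-2n\hat U_\nu(\rho)$. ∎

### A.2. Proof of Lemma 1

Partition $\mathcal H$ into finitely many cells according to $(h(X_t))_{t\in I_m}$, and discard the cells of prior mass zero. The first and third terms of (2) depend only on the masses that $\nu$ gives to the cells. For given masses, $KL(\nu)$ is uniquely minimized by a density that is constant on each cell.

What remains is a continuous, strictly concave function on a simplex, so it has a unique maximizer. The maximizer is interior, because $-p\ln p$ has infinite slope at zero while the other terms have bounded derivatives. At the maximizer, the derivative of the third term with respect to the mass of the cell of $h$ is $4\hat U_{m+1}(h)$. The Lagrange conditions now give the stated density.

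For any probability vector $(p_a)$, concavity gives
$$\sum_a\frac{p_a}{1+N_{m+1}p_a}\le\frac1{1+N_{m+1}/K}=\frac B{\gamma_{m+1}}.$$
Take $p_a=\rho_{m+1}(a|X_t)$ and average over $t\in I_m$. ∎

### A.3. Proof of Theorem 2

We need the following form of Bernstein's inequality (Beygelzimer et al., 2011, proof of Theorem 1).

**Lemma 3.** *Let $M$ be a sum of finitely many martingale differences, each at most $c$, and let $V$ be the sum of their conditional variances. For $0\le\lambda\le1/c$,*
$$\mathbb Ee^{\lambda M-(e-2)\lambda^2V}\le1.$$

*Proof of Theorem 2.* Condition on the history before epoch $m$. By (1), the variables $R_t^h$, $t\in I_m$, lie in $[0,1/\varepsilon_m]$ and have second moment at most $U_m(h)/\varepsilon_m$. Take $\lambda=\varepsilon_m/20$, so that $\lambda n_m=20\gamma_m$ and $\lambda^2n_m/\varepsilon_m=\gamma_m$. By Lemma 3, the variables
$$\xi_m^\pm=\ln\mathbb E_{\mu(h)}\exp\big(\pm20\gamma_m(\hat R_m(h)-R(h))-\gamma_mU_m(h)\big)$$
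satisfy $\mathbb Ee^{\xi_m^\pm}\le1$.

Let $\zeta_m$ be given by Theorem 1 for the contexts of $I_m$ and $N=N_{m+1}$. Put
$$\xi_m=\max\{0,\xi_m^+,\xi_m^-,\zeta_m\},\qquad Y_0=0,\qquad Y_{m+1}=\tfrac12(Y_m+\xi_m).$$
Then $\mathbb Ee^{\xi_m}\le4$, and $\mathbb Ee^{Y_m}\le4$ follows by convexity and induction. Lemma 2 gives the PAC-Bayes-Bernstein inequality of Seldin et al. (2011a) in the form
$$20\gamma_m|\hat R_m(\rho)-R(\rho)|\le\gamma_mU_m(\rho)+KL(\rho)+\xi_m.\tag{7}$$
By its definition, $F_m$ is nondecreasing in $m$ and
$$\inf_\rho\big\{\gamma_m\Delta_m(\rho)+\tfrac23KL(\rho)\big\}=0.\tag{8}$$

We argue by induction on $m$. For $m=0$, inequality (3) holds because $U_0=1$, while its right side is at least $5$ by (8). Suppose that (3) holds for $m$. Substituting it into (7) and dividing by $20\gamma_m=10\gamma_{m+1}$ gives (4) for $m$. It remains to prove (3) for $m+1$.

Abbreviate $\gamma=\gamma_{m+1}$ and $\nu=\rho_{m+1}$, and set
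$$G=\gamma\Delta_m,\qquad \hat G=\gamma(F_m-\hat R_m),\qquad \beta=4\gamma\hat U_{m+1},\qquad S=\tfrac12B+\tfrac15Y_{m+1}.$$
Then (4) reads
$$|\hat G(\rho)-G(\rho)|\le\tfrac1{16}G(\rho)+\tfrac14KL(\rho)+S.\tag{9}$$
With $\Lambda=\ln\mathbb E_\mu[e^{\beta-\hat G}]$, Lemma 1 states that
$$\ln\frac{d\nu}{d\mu}=\beta-\hat G-\Lambda,\qquad \beta(\nu)\le4B.\tag{10}$$
Consequently,
$$\beta(\rho)\le\tfrac{17}{16}G(\rho)+\tfrac54KL(\rho)+S+\Lambda,\tag{11}$$
$$\Lambda=\beta(\nu)-\hat G(\nu)-KL(\nu)\le4B-\tfrac{15}{16}G(\nu)-\tfrac34KL(\nu)+S,\tag{12}$$
where (11) follows from Lemma 2 and (9), and (12) follows from (10) and (9).

Let $G'=\gamma\Delta_{m+1}$. The difference $G'-G$ is a nonnegative constant, so
$$\tfrac{17}{16}G(\rho)-\tfrac{15}{16}G(\nu)\le\tfrac{17}{16}G'(\rho)-\tfrac{15}{16}G'(\nu)\le\tfrac54G'(\rho)+\tfrac18KL(\rho)+\tfrac58KL(\nu).$$
The last step uses $G'+\frac23KL\ge0$, from (8), at both $\rho$ and $\nu$. Together with (11) and (12), this gives
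$$\beta(\rho)\le\tfrac54G'(\rho)+\tfrac{11}8KL(\rho)-\tfrac18KL(\nu)+5B+\tfrac25Y_{m+1}.\tag{13}$$

Finally, $2\gamma/n_m\le2\gamma N_{m+1}/n_m\le\frac1{50}$ and $\zeta_m\le2Y_{m+1}$. Hence Theorem 1 yields
$$\gamma U_{m+1}(\rho)\le\beta(\rho)+\tfrac1{50}\big(KL(\rho)+KL(\nu)+2Y_{m+1}\big).$$
Substitute (13). The coefficient of $KL(\nu)$ is negative, that of $KL(\rho)$ is below $\frac32$, and that of $Y_{m+1}$ is below $1$. This proves (3) for $m+1$. ∎

### A.4. Proof of Theorem 3

We keep the notation of A.3 and write $G_m$ for $G$ when the epoch matters. Define
$$\mathcal H_m=\{h:G_m(h)>1\},\qquad w_m=\mathbb E_\mu\big[\mathbf 1_{\mathcal H_m}e^{-G_m}\big].$$
The numbers $w_m$ depend on the environment but not on the sample. The next two lemmas take the place of a union bound over epochs.

**Lemma 4.** $\sum_{m\ge0}w_m\le1/(e-1)$.

*Proof.* Since $F_m$ is nondecreasing and $\gamma_m$ doubles, $G_m(h)>1$ implies $G_{m+1}(h)\ge2G_m(h)$. Thus for every $h$,
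$$\sum_m\mathbf 1_{\mathcal H_m}(h)e^{-G_m(h)}\le\sum_{j\ge0}e^{-2^j}\le\frac1{e-1}.$$
Integrate with respect to $\mu$. ∎

**Lemma 5.** *With $\ln_+y=\ln\max\{1,y\}$, for every $m\ge0$,*
$$G_m(\rho_{m+1})\le10B+2+\ln_+\big(w_me^{Y_{m+1}}\big).$$

*Proof.* Since $\beta\ge0$, inequality (11) gives $-\Lambda\le S+\frac{17}{16}\big(G(\rho)+\frac43KL(\rho)\big)$ for every $\rho$. By (8), the expression in parentheses has infimum zero. Hence $-\Lambda\le S$.

Let $q=\nu(\mathcal H_m)$. If $q=0$, then $G(\nu)\le1$ and we are done. Otherwise let $\nu'$ be $\nu$ conditioned on $\mathcal H_m$. By (10),
$$KL(\nu')=\beta(\nu')-\hat G(\nu')-\Lambda+\ln\tfrac1q,\qquad \beta(\nu')\le4B/q.$$
Applying (9) to $\nu'$ and using $-\Lambda\le S$, we obtain
$$\tfrac{15}{16}G(\nu')+\tfrac34KL(\nu')\le\frac{4B}q+\ln\frac1q+B+\tfrac25Y_{m+1}.\tag{14}$$

Lemma 2, with $\phi=-G$ on $\mathcal H_m$ and $\phi=-\infty$ elsewhere, gives $G(\nu')+KL(\nu')\ge-\ln w_m$. Since $G(\nu')>0$, the left side of (14) is at least $\frac12G(\nu')-\frac25\ln w_m$. Multiplying by $2q$ and using $2q\ln\frac1q\le1$, we get
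$$qG(\nu')\le10B+1+\ln_+\big(w_me^{Y_{m+1}}\big).$$
The lemma follows because $G(\nu)\le1+qG(\nu')$. ∎

*Proof of Theorem 3.* By Theorem 2 and Lemma 4,
$$\mathbb E\sum_mw_me^{Y_{m+1}}\le\frac4{e-1}<e.$$
By Markov's inequality, the sum is at most $e/\delta$ with probability at least $1-\delta$. On this event, Lemma 5 gives $G_m(\rho_{m+1})\le13B+\ln\frac1\delta$ for all $m$.

Let $t\in I_m$ with $m\ge1$. By (1), $R(\pi_t)\ge R(\rho_m)-B/\gamma_m$. By the definition of $F_{m-1}$, we have $R(\rho)\le F_{m-1}+\frac43KL(\rho)/\gamma_m$. Therefore
$$R(\rho)-R(\pi_t)\le\frac{\frac43KL(\rho)+\ln\frac1\delta+14B}{\gamma_m}.$$
For $m=0$ this inequality is trivial. Finally, $t\le\sum_{j\le m}n_j\le24^2KB\,4^m$, so $1/\gamma_m\le24\sqrt{K/(Bt)}$. ∎

### A.5. Proof of Theorem 4

Following Seldin et al. (2011a) and Lever et al. (2010), we compare $\rho_t^{\exp}$ with the distribution $\mu_t(a)\propto e^{\gamma_tR(a)}$. Put
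$$M_t(a)=t(\bar R_t(a)-R(a)),\qquad v_t=\sqrt{KtL_t},\qquad \sigma_t=t/\gamma_t=12v_t.$$
Then $\rho_t^{\exp}(a)=\mu_t(a)e^{M_t(a)/\sigma_t}/Z_t$, where $Z_t$ is the normalizer.

The ratio $L_t/t$ decreases for $t\ge1$. Hence $\gamma_t$ increases, and $\varepsilon_t\le1/(2K)$ for $t\ge t_0$. For such $t$ we have $\pi_{t+1}\ge\rho_t^{\exp}/2$, and $\pi_\tau(a)\ge\varepsilon_t$ for all $\tau\le t$.

Apply Lemma 3 with $\lambda=\varepsilon_t/5$ and Markov's inequality to $\pm(M_t(a)-M_s(a))$. Except with probability $\sum_t2Kte^{-L_t}\le\delta$, for all $a$, all $t\ge t_0$, and all $0\le s\le t$,
$$|M_t(a)-M_s(a)|\le5v_t+\frac{v_t}{5t}\sum_{\tau=s}^{t-1}\frac{e-2}{K\pi_{\tau+1}(a)}.\tag{15}$$
We work on this event. Define
$$u_t(a)=\ln_+\frac1{2K\mu_t(a)},\qquad g_t(a)=u_t(a)-\ln(1+u_t(a)),$$
and set $M_0=u_0=g_0=\sigma_0=0$. As a function of $\gamma_t$, the quantity $u_t(a)$ is convex, nonnegative, and zero at zero. Hence $u_t(a)$ and $g_t(a)$ are nondecreasing in $t$. Also $1+u_t(a)\le2(1+g_t(a))$, because $2\ln y\le y$.

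**Lemma 6.** *For all $t\ge t_0$ and all $a$:*

*(i) $M_t(a)\le\sigma_t(g_t(a)+1)$;*

*(ii) $M_t(a)\ge-\sigma_t$ if $u_t(a)=0$.*

*Proof.* We first derive consequences of (i) and (ii) at a time $\tau\ge t_0$. By definition,
$$\mu_\tau(a)e^{g_\tau(a)}\ge\frac1{2K(1+u_\tau(a))},\quad\text{with equality if }u_\tau(a)>0.\tag{16}$$
The arms with $u_\tau(a)=0$ carry at least half of the mass of $\mu_\tau$. Thus (i), (ii), and (16) imply
$$\frac1{2e}\le Z_\tau\le\frac{3e}2.\tag{17}$$
It follows that $\pi_{\tau+1}(a)\ge\mu_\tau(a)e^{M_\tau(a)/\sigma_\tau}/(3e)$. Since $6e^2(e-2)\le32$ and $6e(e-2)\le12$, we obtain
$$\frac{e-2}{K\pi_{\tau+1}(a)}\le\begin{cases}32&\text{if }u_\tau(a)=0,\\[2pt] 24(1+g_\tau(a))&\text{if }M_\tau(a)\ge\sigma_\tau g_\tau(a).\end{cases}\tag{18}$$
For $\tau<t_0$, inequality (18) holds because play is uniform.

Now fix $t\ge t_0$ and assume inductively that (18) holds for all $\tau<t$. Fix $a$ and omit it from the notation. If $u_t=0$, then $u_\tau=0$ for all $\tau<t$. So (15) with $s=0$ gives $|M_t|\le(5+\frac{32}5)v_t\le\sigma_t$, which proves (ii).

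For (i) we may assume that $M_t>\sigma_tg_t$. Let $s\ge1$ be the smallest index such that $M_\tau>\sigma_\tau g_\tau$ for all $s\le\tau\le t$. Then
$$M_s\le\sigma_{s-1}g_{s-1}+1/\varepsilon_t\le\sigma_sg_t+v_t.$$
By (15) and (18),
$$M_t\le\sigma_sg_t+6v_t+\frac{24v_t(t-s)}{5t}(1+g_t).$$
Since $\sigma_t-\sigma_s\ge\sigma_t(1-\sqrt{s/t})\ge6v_t(t-s)/t$, the right side is at most $\sigma_tg_t+11v_t$. This proves (i). ∎

*Proof of Theorem 4.* For $t<t_0$ the claimed bound exceeds one, so let $t\ge t_0$. From $\mu_t(a)\le e^{-\gamma_t\Delta(a)}$ we get $\gamma_t\Delta(a)\le\ln(2K)+u_t(a)$. By Lemma 6(i), (16), and (17), we have $\rho_t^{\exp}(a)u_t(a)\le e^2/K$. Hence
$$\Delta(\pi_{t+1})\le\frac{\ln(2K)+e^2}{\gamma_t}+K\varepsilon_t\le(12\ln K+100)\sqrt{KL_t/t}.\qquad∎$$

### A.6. Proof of Theorem 5

*Part (a).* The bandits with means $(0,1)$ and $(1,0)$ force $b\ge\frac12$ and $\varepsilon_t\le b/\sqrt t$ for $t\le T$. Hence
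$$\sum_{t<T}(\varepsilon_t+1/T)\le4b\sqrt T.\tag{19}$$
Let $D_0=0$ and $D_t=t(\bar R_t(2)-\bar R_t(1))$, and let $E$ be the event that $D_t\ge0$ for all $t<T$. If $D_{t-1}\ge0$, then $\pi_t(1)\le\min\{\frac12,\varepsilon_t+1/T\}$, and so $D_t\le D_{t-1}+2$.

Let $\mathbb P_0$ be the law with both means equal to $\frac12$. Under it $D_t$ is a martingale, and $\mathbb P_0(D_1\ge1)\ge\frac14$. Stop the martingale when it first becomes negative, or at time $T-1$. The stopped value is at most $2T$ on $E$ and is negative otherwise. Optional stopping, conditionally on $D_1\ge1$, gives $\mathbb P_0(E)\ge1/(8T)$.

Let $\mathbb P_1$ raise the mean of arm 1 by $\theta=\frac15(b\sqrt T)^{-1/2}\le\frac14$. Let $\ell=d\mathbb P_0/d\mathbb P_1$ on the first $T-1$ rounds. Each pull of arm 1 multiplies the likelihood ratio by a factor with $\mathbb P_0$-mean $1/(1-4\theta^2)\le1+6\theta^2$. Conditioning round by round and using (19),
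$$\mathbb E_0[\mathbf 1_E\ell]\le\prod_{t<T}\big(1+6\theta^2(\varepsilon_t+1/T)\big)\le e.$$
By the Cauchy–Schwarz inequality, $\mathbb P_1(E)\ge\mathbb P_0(E)^2/e>1/(200T^2)$. On $E$ the regret at round $T$ under $\mathbb P_1$ is at least $\theta/2$. The hypothesis therefore forces $b/\sqrt T\ge\theta/2$, which implies $b\ge T^{1/6}/5$.

*Part (b).* We adapt the change of environment that Gerchinovitz & Lattimore (2016) use for total regret. Under $\mathbb P_0$, let arm 1 have mean $\frac12$ and all other arms mean $\frac12-\theta$. Let $E$ be the event that $\theta(1-\pi_s(1))\le b/\sqrt s$ for all $s\le t$. Then $\mathbb P_0(E)\ge\frac12$.

Stop the game just before the draw in the first round that violates this inequality, or in round $t$ if there is none. Before stopping, the expected number of pulls of arms other than 1 is at most $2b\sqrt t/\theta$. Some arm $j\ne1$ receives at most a fraction $1/(K-1)$ of this expectation.

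Let $\mathbb P_j$ raise the mean of arm $j$ to $\frac12+\theta$. Each pull of $j$ contributes divergence $2\theta\ln\frac{1+2\theta}{1-2\theta}\le9\theta^2$. The chain rule and data processing for the stopped histories give
$$\frac12\ln\frac1{\mathbb P_j(E)}-\ln2\le\frac{18b\theta\sqrt t}{K-1}.$$
On $E$ we have $\pi_t(1)\ge\frac12$, so the regret at round $t$ under $\mathbb P_j$ is at least $\theta/2$. ∎

## References

Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. E. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. E. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. E. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time. *Communications on Pure and Applied Mathematics*, 28, 1975.

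Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., and Zhang, T. Efficient optimal learning for contextual bandits. *UAI*, 2011.

Flynn, H., Reeb, D., Kandemir, M., and Peters, J. PAC-Bayes bounds for bandit problems: A survey and experimental comparison. arXiv:2211.16110, 2022.

Futami, F. and Fujisawa, M. Information-theoretic generalization bounds for sequential decision making. arXiv:2605.12190, 2026.

Gerchinovitz, S. and Lattimore, T. Refined lower bounds for adversarial bandits. *NIPS*, 2016.

Langford, J., Seeger, M., and Megiddo, N. An improved predictive accuracy bound for averaging classifiers. *ICML*, 2001.

Lever, G., Laviolette, F., and Shawe-Taylor, J. Distribution-dependent PAC-Bayes priors. *ALT*, 2010.

Liu, J., Li, Y., Wang, R., and Yang, L. F. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

Marinov, T. V. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

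McAllester, D. Some PAC-Bayesian theorems. *COLT*, 1998.

Seldin, Y., Cesa-Bianchi, N., Laviolette, F., Auer, P., Shawe-Taylor, J., and Peters, J. PAC-Bayesian analysis of the exploration-exploitation trade-off. arXiv:1105.4585, 2011a.

Seldin, Y., Auer, P., Laviolette, F., Shawe-Taylor, J., and Ortner, R. PAC-Bayesian analysis of contextual bandits. *NIPS*, 2011b.

Seldin, Y., Cesa-Bianchi, N., Auer, P., Laviolette, F., and Shawe-Taylor, J. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. *JMLR Workshop and Conference Proceedings*, 2012. arXiv:1110.6755.

Shawe-Taylor, J. and Williamson, R. C. A PAC analysis of a Bayesian estimator. *COLT*, 1997.
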